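\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts}
\usepackage{amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\ld}[1]{#1^{\prime}_{-}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\PP}{\mathcal P}
\newcommand{\DD}{\mathcal D}

\title{Clarke Pseudoconvexity and Restrictions to Straight Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudoconvexity with respect to the lower Dini derivative can be checked line by line. We show how far this principle fails for the Clarke derivative. Suppose that a locally Lipschitz function on an open convex subset of $\R^n$ has Clarke pseudoconvex restrictions to all $k$-dimensional planes, where $1\le k<n$. Then the points where the function itself is not Clarke pseudoconvex form a countable union of bi-Lipschitz copies of compact nowhere dense subsets of $\R^{n-k}$. Every closed, relatively nowhere dense subset of an $(n-k)$-dimensional plane occurs in this way. Our main result is that this thin set can meet every level set. For each $n\ge2$ we construct a locally Lipschitz, everywhere differentiable function on $\R^n$ which is $C^\infty$ and pseudoconvex on every straight line, and which takes every real value at a Clarke stationary point. The construction also gives a function on $\R^2$ which is continuous on every straight line and has a point of discontinuity on every parabola $x_2+x_1^2=t$.
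\end{abstract}

\section{Introduction}
The usefulness of pseudoconvex functions \cite{man65} comes from the fact that their stationary points are global minimizers. For a nonsmooth function both notions depend on the choice of a generalized derivative. Two usual choices are the lower Dini derivative and the derivative of Clarke \cite{cla83}.

Ivanov \cite{iva18} characterized the lower semicontinuous functions which are pseudoconvex in the first sense. His Proposition 1 reduces the problem to straight lines, and his Theorem 1 describes the pseudoconvex functions of one variable. He also remarks that the description in one variable holds for locally Lipschitz functions with the Clarke derivative. It is natural to ask whether the reduction to lines survives as well and, if not, how much is lost. Call a point \emph{exceptional} if the function is not Clarke pseudoconvex there. For a quasiconvex locally Lipschitz function on an open set, these are the Clarke stationary points which are not minimizers; compare Aussel \cite{aus98}.

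We know of no earlier work on this question. The closest results concern functions which are continuous on every straight line. Slobodnik \cite{slo76} proved that their discontinuities lie on countably many Lipschitz graphs over nowhere dense sets. Banakh and Maslyuchenko \cite{ban20} characterized the sets of discontinuities, Zaj\'{\i}\v cek \cite{zaj22} showed that Slobodnik's condition is not sufficient, and Ciesielski and Glatzer \cite{cie14} studied continuity on $k$-dimensional planes. In $\R^2$, every linear functional maps such a set of discontinuities onto a set of first category \cite{ker43}.

In Section \ref{s2} we use the methods of that theory to find the size of the exceptional set of a locally Lipschitz function whose restrictions to $k$-dimensional planes are Clarke pseudoconvex, $1\le k<n$. This set has $\sigma$-finite $(n-k)$-dimensional measure, and the measure can be positive. In $\R^2$ it contains no arc. One might therefore hope that at least most level sets are free of exceptional points. Sections \ref{s3} and \ref{s4} show that this is false. For every $n\ge2$, a locally Lipschitz function can be $C^\infty$ and pseudoconvex on every line and still have an exceptional point on every level set. The main work is the case $n=2$, which also shows that the theorem on linear functionals does not extend to the quadratic function $x_2+x_1^2$. Lines can be replaced by planes of any dimension $k\le n-2$. For hyperplanes in dimension $n\ge3$ we obtain only the levels outside a set of arbitrarily small measure.

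\section{Characterization of the exceptional sets}\label{s2}
Throughout, $X\subseteq\R^n$ is open and convex, and $f:X\to\R$ is locally Lipschitz. We use the derivatives
\[
\ld f(x,u)=\liminf_{t\to+0}\frac{f(x+tu)-f(x)}{t},\qquad
f^\circ(x,u)=\limsup_{y\to x,\ t\to+0}\frac{f(y+tu)-f(y)}{t}.
\]
The point $x$ is \emph{Clarke stationary} if $f^\circ(x,u)\ge0$ for all $u$. A \emph{$k$-plane} is an affine subspace $L$ of dimension $k$. We write $f_L$ for the restriction of $f$ to $X\cap L$. Its Clarke derivative is computed with $y\in L$ only.

\begin{definition}
The function $f$ is \emph{Clarke pseudoconvex at $x$} if
\[
y\in X,\ f(y)<f(x)\quad\Rightarrow\quad f^\circ(x,y-x)<0.
\]
The set of points where this fails is the \emph{exceptional set} $E(f)$. We write $f\in\PP_k(X)$ if, for every $k$-plane $L$, the function $f_L$ is Clarke pseudoconvex at all points of $X\cap L$.
\end{definition}

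Restriction does not increase the Clarke derivative, so $\PP_n(X)\subseteq\dots\subseteq\PP_1(X)$. A function in $\PP_1(X)$ is continuous and pseudoconvex with respect to the lower Dini derivative. Such functions are quasiconvex by a theorem of Diewert \cite{die81}; see also \cite[Theorem 3]{iva18}.

Define the rate of descent by
\[
\lambda(x)=\sup\{-\ld f(x,d)\mid |d|=1\}.
\]
The next lemma is a quantitative form of the argument in \cite[Lemma 4]{iva18}, which is used there to prove a theorem of Koml\'osi \cite{kom83}.

\begin{lemma}\label{l1}
Let $f$ be quasiconvex, let $L$ be an affine subspace, and suppose that $z\in X\cap L$ is not a minimizer of $f_L$. Then $f_L$ is Clarke pseudoconvex at $z$ if and only if $\lambda$ has a positive lower bound on a neighborhood of $z$ in $L$.
\end{lemma}
\begin{proof}
Take any $u$ with $z+u\in X\cap L$ and $f(z+u)<f(z)$. If $f_L^\circ(z,u)<0$, then there is $c>0$ such that $f(y+tu)-f(y)\le-ct$ for all $y\in L$ near $z$ and all small $t>0$. Hence $\lambda(y)\ge c/|u|$.

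Conversely, let $\lambda\ge c>0$ near $z$ in $L$. There is $\rho>0$ such that, for every $y$ near $z$, the closed ball with center $y+u$ and radius $\rho$ lies in $X$ and $f<f(y)$ on it. For $|d|=1$ and $0<s<1$ we have
\[
y+su=s(y+u-\rho d)+(1-s)(y+\alpha d),\qquad \alpha=s\rho/(1-s).
\]
Quasiconvexity and continuity give $f(y+su)\le f(y+\alpha d)$ for small $s$. Therefore $\ld f(y,u)\le\rho\,\ld f(y,d)$, and so
\begin{equation}\label{e1}
\ld f(y,u)\le-\rho\,\lambda(y).
\end{equation}
Integrating along segments of $L$ parallel to $u$, we obtain $f_L^\circ(z,u)\le-\rho c$.
\end{proof}

Take $L=\R^n$. For a quasiconvex $f$, the lemma and the first part of its proof show that $E(f)$ consists of the Clarke stationary points which are not minimizers. It is relatively closed in the open set of non-minimizers, and it misses every open set on which $\lambda$ has a positive lower bound.

The following proof adapts the category argument of Slobodnik \cite{slo76}.

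\begin{theorem}\label{t1}
Let $1\le k<n$ and $f\in\PP_k(X)$. Then $E(f)$ is a countable union of compact sets $K$, each of which admits a linear map $\pi:\R^n\to\R^{n-k}$ such that $\pi|_K$ is bi-Lipschitz and $\pi(K)$ is nowhere dense. In particular, $E(f)$ has $\sigma$-finite $(n-k)$-dimensional Hausdorff measure.
\end{theorem}
\begin{proof}
1) {\em We construct the sets $K$.} Let $z\in E(f)$. Choose coordinates $\R^n=\R^k\times\R^{n-k}$ in which $z=0$ and $f(e,0)<f(0)$ for some $e\in\R^k$. Then $f(e,Ae)<f(0)$ for all $A$ in a small open ball of linear maps $\R^k\to\R^{n-k}$. The restriction of $f$ to the graph of $A$ is Clarke pseudoconvex. Hence this ball is covered by the relatively closed sets, indexed by large integers $j$, of those $A$ for which
\[
f(v+te,A(v+te))-f(v,Av)\le-t/j\qquad(|v|<1/j,\ 0<t<1/j).
\]
By Baire's theorem one of these sets contains a ball $\|A-A_0\|<\rho$. Thus $\lambda$ has a positive lower bound on the open set
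\[
\{(v,w)\mid |v|<1/j,\ |w-A_0v|<\rho|v|\},
\]
and this set misses $E(f)$. Put $\pi_0(v,w)=w-A_0v$ and $d_0=(e,A_0e)$. It follows that $|\pi_0(y-z)|\ge c|y-z|$ for some $c>0$ and all $y\in E(f)$ near $z$.

Return to the original coordinates. Approximate $d_0$ by a rational vector $d$, and then $\pi_0$ by a surjective rational matrix $\pi$ with $\pi d=0$. For some integer $l$ we get
\[
f(z+d)<f(z),\qquad |\pi(y-z)|\ge|y-z|/l\quad\text{if } y\in E(f),\ |y-z|<1/l .
\]
For each of the countably many triples $(\pi,d,l)$, the points $z\in E(f)$ with these properties form the intersection of an open set and a closed set. This is a countable union of compact sets $K$ of diameter less than $1/l$, and $\pi$ is bi-Lipschitz on each of them.

\smallskip
2) {\em The set $\pi(K)$ is nowhere dense.} Suppose that it contains an open ball $U$, and let $g:U\to K$ be the inverse of $\pi|_K$. Apply the hypothesis to the $k$-planes $g(w)+\ker\pi$. By Baire's theorem there are a nonempty open set $U'\subseteq U$ and an integer $j$ such that
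\[
f(g(w)+v+td)-f(g(w)+v)\le-t/j
\]
whenever $w\in U'$, $v\in\ker\pi$, $|v|<1/j$ and $0<t<1/j$. Hence $\lambda\ge1/(j|d|)$ on the open set $\{y\mid\pi y\in U',\ |y-g(\pi y)|<1/j\}$. This set meets $K\subseteq E(f)$, which is a contradiction.
\end{proof}

Our examples belong to a much smaller class than $\PP_k(\R^n)$.

\begin{definition}
Let $\DD_k$ consist of the locally Lipschitz functions $f:\R^n\to\R$ with the following properties:
\begin{enumerate}
\item[(i)] $f$ is Fr\'echet differentiable everywhere, and $\nabla f$ never vanishes;
\item[(ii)] $f(y)<f(x)$ implies $\langle\nabla f(x),y-x\rangle<0$;
\item[(iii)] the restriction of $f$ to every $k$-plane is of class $C^\infty$.
\end{enumerate}
\end{definition}

The Clarke derivative of a smooth function is its usual derivative, so $\DD_k\subseteq\PP_k(\R^n)$. Functions in $\DD_k$ have no minimizers. We obtain them by perturbing
\[
q(x)=x_n+|x'|^2,\qquad x=(x',x_n)\in\R^{n-1}\times\R .
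\]

\begin{definition}
A sequence of distinct points $b_j\in\R^n$ is \emph{$k$-evasive} if none of its terms is a cluster point of it, and there are closed balls $B_j$ centered at $b_j$ such that each bounded subset of each $k$-plane meets only finitely many $B_j$.
\end{definition}

\begin{lemma}\label{l2}
Let $E$ be the set of cluster points of a $k$-evasive sequence. Then there is $f\in\DD_k$ such that $E(f)=E$ and $f=q$ on $E$.
\end{lemma}
\begin{proof}
Shrink the balls $B_j$ so that they are disjoint from each other and from $E$, and their radii tend to $0$. Choose $\rho_j,h_j>0$ with
\[
W_j=\{x\mid |x'-b_j'|\le\rho_j,\ |q(x)-q(b_j)|\le h_j\}\subseteq B_j .
\]
Let $\beta_j:\R^{n-1}\to[0,1]$ be smooth and supported in $|x'-b_j'|<\rho_j$, with $\beta_j(b_j')=1$. Decreasing $h_j$, we may assume that
\[
h_j\le\dist(B_j,E)^2,\qquad \sum_jh_j\bigl(1+\sup|\nabla\beta_j|+\sup\|\nabla^2\beta_j\|\bigr)\le1 .
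\]
Choose a smooth function $\zeta_j$ supported in $(-1,1)$ with $\zeta_j(0)=0$, $\zeta_j'(0)=j$ and $\zeta_j'\ge-1/2$. Then $|\zeta_j|\le1$. Put
\[
H(x',v)=v+\sum_jh_j\,\beta_j(x')\,\zeta_j\Bigl(\frac{v-q(b_j)}{h_j}\Bigr).
\]
The terms of the sum have disjoint supports, so $H(x',v)-v/2$ is nondecreasing in $v$. Moreover, $H$ is continuous and $1$-Lipschitz in $x'$, and $H(x',v)-|x'|^2$ is concave in $x'$. Hence the equation $H(x',f(x))=q(x)$ defines a locally Lipschitz function $f$. It is quasiconvex, because
\[
f(x)\le v\iff x_n\le H(x',v)-|x'|^2 .
\]

By the implicit function theorem, $f=q+\sum_jg_j$, where $g_j$ is smooth, supported in $W_j$, and $|g_j|\le h_j$. This gives (iii), and it shows that $f$ is smooth outside $E$. There $\partial f/\partial x_n=(\partial H/\partial v)^{-1}>0$. Since $|f-q|\le\dist(\cdot,E)^2$, the function $f$ is differentiable on $E$, with $f=q$ and $\nabla f=\nabla q$. This proves (i). Now $\lambda=|\nabla f|>0$, and (ii) follows from \eqref{e1}.

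Finally, $\nabla f(b_j)=\nabla q(b_j)/(1+j)$. Thus $\lambda$ has no positive lower bound near a point of $E$, whereas it is continuous and positive outside $E$. Lemma \ref{l1} gives $E(f)=E$.
\end{proof}

\begin{theorem}\label{t2}
Let $1\le k<n$, and let $K$ be a closed subset of an $(n-k)$-plane $M$. There is $f\in\PP_k(\R^n)$ with $E(f)=K$ if and only if $K$ is nowhere dense in $M$. In this case one can take $f\in\DD_k$ with $f=q$ on $K$.
\end{theorem}
\begin{proof}
Suppose that $E(f)=K$ has interior points in $M$. By Baire's theorem, so does one of the compact sets of Theorem \ref{t1}. The corresponding $\pi$ then maps $M$ bijectively onto $\R^{n-k}$, and the image of this compact set has interior points. This is impossible.

Let $K$ be nowhere dense in $M$. If $K=\emptyset$, take $f=q$. Otherwise choose distinct points $u_j\in M\setminus K$ whose set of cluster points is $K$. Let $e_1,\dots,e_k$ be orthonormal vectors normal to $M$, and let $N$ be the orthogonal projection onto their span. Put
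\[
b_j=u_j+\sum_{l=1}^k\varepsilon_j^{\,l}e_l,\qquad 0<\varepsilon_j<\min\{1,\dist(u_j,K)\}/j ,
\]
and let $B_j$ have radius $\varepsilon_j^{k+1}$. By Lemma \ref{l2} it suffices to show that this sequence is $k$-evasive.

Suppose that a bounded subset of a $k$-plane $L$ contains points $y_j\in B_j$ for infinitely many $j$. Along a subsequence, $y_j\to z\in K\cap L$ and
\[
N(y_j-z)=\sum_{l=1}^k\varepsilon_j^{\,l}e_l+O(\varepsilon_j^{k+1}).
\]
No nonzero linear functional on the span of $e_1,\dots,e_k$ vanishes on infinitely many of these vectors. Therefore $N$ maps $L-z$ onto this span, and it is injective on $L-z$. Hence $|y_j-z|=O(\varepsilon_j)$, and so $|u_j-z|=O(\varepsilon_j)$. This contradicts $|u_j-z|>j\varepsilon_j$.
\end{proof}

The set $K$ may have positive $(n-k)$-dimensional measure. Thus the dimension in Theorem \ref{t1} is sharp, and the classes $\PP_1(\R^n),\dots,\PP_n(\R^n)$ are all different.

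\section{Construction in the plane}\label{s3}
We now construct a $1$-evasive sequence in $\R^2$ whose cluster points meet every level set $q=t$, $0\le t\le1$. By Lemma \ref{l2}, Theorem \ref{t1} and Baire's theorem, the set of these cluster points cannot contain an arc.

In this section we use the coordinates $x=x_1$, $t=x_2+x_1^2$. Nonvertical straight lines become the curves $t=x^2+ax+a'$. The words \emph{line} and \emph{tangent line} always refer to the original straight lines, whereas \emph{slope} means $dt/dx$. Let $b=(\xi,\tau)$ and $x\ne\xi$. The line through $(x,t)$ and $b$ has at $(x,t)$ the slope
\[
\theta_b(x,t)=\frac{\tau-t}{\xi-x}-(\xi-x).
\]
This slope vanishes only on the parabola $\Pi_b=\{t=\tau-(x-\xi)^2\}$. The line which has slope $\sigma$ at $(x,t)$ passes over $\xi$ at the height
\begin{equation}\label{e2}
\tau+(\sigma-\theta_b(x,t))(\xi-x).
\end{equation}

\begin{lemma}\label{l3}
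There exist a continuous function $\gamma:[0,3]\to[0,1]$, a compact set $S\subseteq[0,3]$, a countable set $C\subseteq S$, and distinct points $b_i=(\xi_i,\gamma(\xi_i))$ with $\xi_i\notin S$, such that:
\begin{enumerate}
\item[(i)] all cluster points of $(\xi_i)$ belong to $S$, and every $t\in[0,1]$ is a cluster point of $(\gamma(\xi_i))$;
\item[(ii)] at each point of $C$ the function $\gamma$ has finite one-sided derivatives, and each of the corresponding tangent lines contains only finitely many $b_i$;
\item[(iii)] at each $x\in S\setminus C$ the function $\gamma$ is differentiable with $0\le\gamma'(x)\le2$, and for every $i$
\[
\inf_{x\in S\setminus C}|\gamma'(x)-\theta_{b_i}(x,\gamma(x))|>0 .
\]
\end{enumerate}
\end{lemma}

We first describe the idea. We work with pairs of rising segments which cover the same heights. When a gap is opened in one segment, the other is gradually flattened and folded, so that the lost heights are again covered twice. Small changes of slope turn the tangents away from the points $b_i$. They resemble the Venetian blinds of geometric measure theory \cite{fal86}. Each change disturbs the other segment of the pair, and we resolve these conflicts by priorities, as in the finite injury method of Friedberg \cite{fri57} and Muchnik.

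\begin{proof}
We construct continuous functions $\gamma_m:[0,3]\to[0,1]$ and increasing countable closed sets $C_m$. The components of $[0,3]\setminus C_m$ are called \emph{pieces}, and $\gamma_m$ is affine on each of them. A piece is either a \emph{gap} or \emph{active}. Gaps are never changed later. Active pieces have positive slopes and are grouped into ordered \emph{pairs}; the two pieces of a pair have the same image under $\gamma_m$. These images cover $[0,1]$ except for a countable set. Let $S_m$ be the complement in $[0,3]$ of the union of the gaps.

We start from the polygon $\gamma_0$ with vertices $(0,0)$, $(1,1)$, $(2,0)$, $(3,1)$ and $C_0=\{0,1,2,3\}$. The middle piece is a gap, and the other two form a pair.

\smallskip
1) {\em Cuts and pushes.} For each integer $\nu\ge4$ we define two \emph{moves of order $\nu$}, which depend on constants $\kappa_\nu$ and $\eta_\nu$ fixed below. Let a pair consist of the pieces $P$ and $Q$, in either order, with slopes $\sigma_P$, $\sigma_Q$ and common image $J$. Both moves keep the values at the ends of $P$ and $Q$.

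Put $Z_0=Q$. For $1\le j\le\nu$ let $Z_j$ be the open interval concentric with $Q$ of length $3^{-j}\kappa_\nu|Q|$. In both moves the new function on $Q$ is the polygon with slope
\[
\sigma^*(1-j/\nu)\ \text{ on } Z_j\setminus Z_{j+1}\quad(0\le j<\nu),\qquad -\sigma^*/\nu\ \text{ on } Z_\nu .
\]
The end values determine $\sigma^*$. The mean slope lies between $(1-2\kappa_\nu/3)\sigma^*$ and $\sigma^*$, so $\sigma_Q\le\sigma^*\le(1+\kappa_\nu)\sigma_Q$ when $\kappa_\nu\le1/2$. The three open thirds of $Z_{\nu-1}$ have the same image $T$. It is concentric with $J$, and $|T|/|J|$ depends only on $\nu$ and $\kappa_\nu$. The middle third $Z_\nu$ becomes a gap. The outer thirds, ordered from left to right, become a new pair, whose pieces we call \emph{twins}.

In a \emph{cut}, the function on $P$ is unchanged. In a \emph{push}, it is replaced by the increasing polygon with three sides whose outer sides have slope $e^{-\eta_\nu}\sigma_P$ and whose middle side has image $T$. In both cases the part of $P$ with image $T$ becomes a gap. The rest of $P$ and the set $Q\setminus Z_{\nu-1}$ are both mapped increasingly onto $J\setminus T$. We divide them at the heights of all the vertices and pair the pieces with equal images, keeping the order of the original pair.

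Put $\eta_3=1$. For $\nu\ge4$ put $\kappa_\nu=4^{-\nu}\eta_{\nu-1}$, and choose $\eta_\nu\in(0,\kappa_\nu]$ so small that the push is possible and its middle side has slope at most $(1+\kappa_\nu)\sigma_P$. By scaling, this choice is independent of the pair. Since $(\eta_\nu)$ decreases,
\begin{equation}\label{e3}
\sum_{\mu>\nu}2^\mu\kappa_\mu\le\eta_\nu/8\qquad(\nu\ge3).
\end{equation}

Let $R$ be $P$ or $Q$, and let $\sigma$ be its old slope. Let $x$ lie in the closure of a new active piece of slope $\sigma'$ inside $R$, and let $y\in\overline R$, $y\ne x$. We claim that the difference quotient $\Delta(x,y)$ of the new function satisfies
\begin{equation}\label{e4}
\sigma'-10\sigma/\nu\le\Delta(x,y)\le(1+\kappa_\nu)\sigma .
\end{equation}
On $P$ all slopes lie between $\sigma'$ and $(1+\kappa_\nu)\sigma$. On $Q$ the upper bound is also clear. For the lower bound on $Q$, write $\sigma'=\sigma^*(1-j/\nu)$, so that $x\notin Z_{j+1}$. The new slope is almost everywhere at least
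\[
\sigma'-\frac{2\sigma^*}{\nu}\sum_{l=j+1}^{\nu}\mathbf 1_{Z_l}.
\]
For $l\ge j+2$ we have $\dist(x,Z_l)\ge|Z_{j+2}|$. Hence $Z_l$ occupies at most the proportion $3^{j+2-l}$ of the interval between $x$ and $y$. Including $l=j+1$, the proportions add up to at most $5/2$. Since $\sigma^*\le2\sigma$, this gives \eqref{e4}.

\smallskip
2) {\em The step from $\gamma_m$ to $\gamma_{m+1}$.} We divide the open image $J$ of each pair into intervals by a set of points which is locally finite in $J$. This divides the pair into \emph{small pairs}. Then we apply moves to some of the small pairs, using only one order within each old pair. We obtain $C_{m+1}$ by adding the ends of the new pieces to $C_m$.

A move changes the function by at most the length of the image of the small pair. We always make the divisions so fine that the new active pieces have length at most $2^{-m}$ and
\[
|\gamma_{m+1}(x)-\gamma_m(x)|\le2^{-m-1}\delta_m\dist(x,C_m)^2 .
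\]
Here $1\ge\delta_0\ge\delta_1\ge\dots>0$, and $\delta_m$ may be chosen after $\gamma_m$ and $C_m$ are known. Then $\gamma_{m+1}$ is continuous, the functions $\gamma_m$ converge uniformly to a function $\gamma$, and
\begin{equation}\label{e5}
|\gamma(x)-\gamma_m(x)|\le\delta_m\dist(x,C_m)^2 .
\end{equation}
We put $S=\bigcap_mS_m$ and $C=\bigcup_mC_m$.

Let $R$ be an active piece of $\gamma_m$ with slope $\sigma$. Let $x\in R$ lie in an active piece of $\gamma_{m+1}$ with slope $\sigma'$, and let $y\in R$, $y\ne x$. Then
\begin{equation}\label{e6}
\sigma'-\varepsilon\sigma\le\frac{\gamma_{m+1}(y)-\gamma_{m+1}(x)}{y-x}\le\sigma+\varepsilon\sigma ,
\end{equation}
where $\varepsilon=2\kappa_\nu+10/\nu$ if moves of order $\nu$ are made in $R$, and $\varepsilon=0$ if no move is made there. Indeed, split the interval from $x$ to $y$ at the ends of the small pairs, and apply \eqref{e4} to each part affected by a move. Every part except the first begins at an end of an active piece whose slope is at least $(1-\kappa_\nu)\sigma\ge\sigma'-2\kappa_\nu\sigma$.

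If $m$ is the first index with $x\in C_m$, then $\gamma_m$ is affine near $x$ on each side. By \eqref{e5}, $\gamma$ has the same one-sided derivatives at $x$. Thus the final tangent lines at the points of $C_m$ are known as soon as $\gamma_m$ is constructed. For each $m$ we arrange these countably many lines in a list.

\smallskip
3) {\em The choice of the moves.} Fix a sequence $(t_i)$ in $[0,1]$ which has every point of $[0,1]$ as a cluster point. The steps are grouped into rounds $i=1,2,\dots$ of four steps each. Below, $m$ always denotes the current index.

\smallskip
(A) Make one cut of order $4i$, on a small pair whose image lies within $1/i$ of $t_i$. It creates a gap of negative slope. After the cut, choose $b_i=(\xi_i,\tau_i)$ on the graph over this gap so that:
\begin{itemize}
\item $b_i$ lies on none of the first $i$ lines of any list made so far;
\item $\Pi_{b_i}$ contains no point of the graph of $\gamma_m$ over $C_m$;
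\item $\Pi_{b_i}$ does not contain two points of this graph which have equal heights and lie over the two pieces of one pair.
\end{itemize}
Each line, and each point of $C_m$, excludes at most two positions of $b_i$. For the third condition, let $u(t)$ and $v(t)$ be the increasing affine inverses of $\gamma_m$ on a pair, and let $\ell$ be the decreasing affine function which equals $\gamma_m$ on the gap. A violation at height $t$ means that
\[
\xi_i=\frac{u(t)+v(t)}2,\qquad \ell\Bigl(\frac{u(t)+v(t)}2\Bigr)-t=\frac{(u(t)-v(t))^2}4 .
\]
The second equation compares a nonconstant affine function with the square of an affine function, so it has at most two solutions. Only countably many positions are excluded, and $b_i$ exists.

\smallskip
(B) The parabola $\Pi_{b_i}$ meets the graph over $S_m$ in a compact set. This set has no point over $C_m$ and at most two points over each active piece, so it is finite. For each of its points, make a cut of order $4i+1$ on a small pair whose image $J$ is centered at the height of this point, with the point lying over $P$. By the third condition in (A), we can take these small pairs to be disjoint, and so short that $\overline Q\times\overline J$ misses $\Pi_{b_i}$. After this step the graph over $S_m$ misses $\Pi_{b_i}$.

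\smallskip
(C) Now $\theta_{b_i}$ is continuous and nonzero near the compact graph over $S_m$. Make a step without moves, with a sufficiently fine division, and then choose $\delta_m$ sufficiently small. By uniform continuity and \eqref{e5}, we can give each active piece $R$ a \emph{label} $c_i(R)>0$ such that, whatever the later steps are,
\begin{equation}\label{e7}
\bigl|\log|\theta_{b_i}(x,\gamma(x))|-\log c_i(R)\bigr|\le\eta_{4i+3}/6\qquad(x\in R).
\end{equation}
For fixed $i$ the labels have a positive lower bound. Every later active piece inherits the labels of the piece which contains it.

\smallskip
(D) Let $1\le j\le i$ and $s\in\{1,2\}$. We say that a pair $(R^1,R^2)$ with slopes $\sigma^1,\sigma^2$ \emph{requires the order} $\nu=4j+1+s$ if
\[
|\log\sigma^s-\log c_j(R^s)|<\eta_\nu/3 .
\]
If a pair requires some order, take the least such $\nu$ and the corresponding $s$. Apply a push of order $\nu$, with $P\subseteq R^s$, to \emph{every} small pair of its division. The other pairs are only divided.

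\smallskip
The points $\xi_i$ lie in different gaps, and $|\gamma(\xi_i)-t_i|\le1/i$. This proves (i). The first condition in (A) proves (ii). It remains to prove (iii).

\smallskip
4) {\em The slopes at a point $x\in S\setminus C$ converge.} Let $R_m$ be the active piece of $\gamma_m$ which contains $x$, and let $\sigma_m$ be its slope. We say that $x$ \emph{undergoes} a move if it lies in the small pair to which the move is applied. The move is a \emph{doubling} if $x$ lies in one of the twins it creates. In a step without doubling, both pieces of the new pair of $x$ lie in the corresponding pieces of the old pair. They keep their order and their labels. Their slopes are multiplied by at most $1+\kappa_\nu$ if $x$ undergoes a move of order $\nu$, and are unchanged if it undergoes none.

Consider the moves undergone by $x$ during consecutive steps without doubling. We claim that \emph{between any two of them of equal order there is one of smaller order.} In any sequence with this property, the number $n_\mu$ of moves of order $\mu$ satisfies $n_\mu\le1+\sum_{\mu'<\mu}n_{\mu'}$, whence $n_\mu\le2^\mu$.

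Suppose that the claim fails, and choose two offending moves as close together as possible. Let $\nu$ be their order. The order of a cut is used in one step only, so both moves are pushes and $\nu=4j+1+s$. The moves strictly between them have orders greater than $\nu$, and they satisfy the claim among themselves. Immediately after the first push, the pair of $x$ satisfies
\[
\log\sigma^s-\log c_j(R^s)<\eta_\nu/3-\eta_\nu=-2\eta_\nu/3 .
\]
By \eqref{e3} and the bound $n_\mu\le2^\mu$, the intermediate moves increase the left side by at most $\eta_\nu/8$. Hence the pair does not require the order $\nu$ at the time of the second push. This contradiction proves the claim.

By \eqref{e3} with $\nu=3$, the slope $\sigma_m$ grows by a factor of at most $e^{1/8}$ during any run of steps without doubling. A doubling multiplies it by at most $(1+\kappa_\nu)/\nu\le1/3$. Therefore $0<\sigma_m\le2$ for all $m$. If there are infinitely many doublings, then $\sigma_m\to0$. If there are finitely many, then $x$ undergoes each order only finitely often, and $\sigma_{m+1}\le(1+a_m)\sigma_m$ with $a_m\ge0$ and $\sum a_m<\infty$. So $(\sigma_m)$ converges in this case too.

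\smallskip
5) {\em We have $\gamma'(x)=\lim\sigma_m$.} Let $\varepsilon_m$ be the number $\varepsilon$ in \eqref{e6} for $R=R_m$. These numbers are bounded. If there are finitely many doublings, then $\varepsilon_m\to0$. Indeed, the orders of the cuts tend to infinity, and whenever pushes are made in $R_m$, the point $x$ undergoes one of them. In both cases, therefore, $\varepsilon_m\sigma_m\to0$.

For $y\in R_0\setminus\{x\}$ let $m$ be the last index with $y\in R_m$. Then $m\to\infty$ as $y\to x$. The closed interval between $x$ and $y$ meets $C_{m+1}$. By \eqref{e5} and \eqref{e6},
\[
\sigma_{m+1}-\varepsilon_m\sigma_m-2|y-x|\le\frac{\gamma(y)-\gamma(x)}{y-x}\le\sigma_m+\varepsilon_m\sigma_m+2|y-x| .
\]
Hence $\gamma'(x)=\lim\sigma_m\in[0,2]$.

\smallskip
6) {\em The infimum in {\rm(iii)} is positive.} Fix $i$ and write $\theta=\theta_{b_i}(x,\gamma(x))$. By \eqref{e7}, $|\theta|\ge c>0$, where $c$ does not depend on $x$. This settles the case $\gamma'(x)=0$.

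Let $\gamma'(x)>0$. Then there are only finitely many doublings, and eventually $R_m$ has a fixed position $s$ in its pair. Put $\nu=4i+1+s$. In all late rounds, $x$ undergoes no push of order at most $\nu$. So its pair does not require $\nu$ at the beginning of step (D). Let $c_i$ be the label of $R_m$ for large $m$. Passing to the limit, we get
\[
|\log\gamma'(x)-\log c_i|\ge\eta_\nu/3\ge\eta_{4i+3}/3 .
\]
By \eqref{e7}, $\bigl|\log\gamma'(x)-\log|\theta|\bigr|\ge\eta_{4i+3}/6$. Consequently
\[
|\gamma'(x)-\theta|\ge\bigl|\gamma'(x)-|\theta|\bigr|\ge c\,\bigl(1-e^{-\eta_{4i+3}/6}\bigr),
\]
and (iii) follows.
\end{proof}

\begin{lemma}\label{l4}
The sequence $(b_i)$ of Lemma \ref{l3} is $1$-evasive, and $q$ maps the set of its cluster points onto $[0,1]$.
\end{lemma}
\begin{proof}
The second assertion follows from (i) and compactness. The cluster points lie on the graph of $\gamma$ over $S$, so no $b_i$ is among them.

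By (iii) and \eqref{e2}, the tangent lines at the points of $S\setminus C$ pass over $\xi_i$ at a vertical distance from $b_i$ which has a positive lower bound. Their slopes are uniformly bounded near $\xi_i$. Hence they all miss some neighborhood of $b_i$. Enumerate the one-sided tangent lines at the points of $C$ as $L_1,L_2,\dots$. In the coordinates $(x,t)$, choose a closed disc $B_i$ centered at $b_i$, of radius at most $\dist(\xi_i,S)/i$, with two properties. It misses all tangent lines at the points of $S\setminus C$, and it misses those of $L_1,\dots,L_i$ which do not contain $b_i$. By (ii), every tangent line at a point of $S$ meets only finitely many discs.

Suppose that a line $L$ contains points $p_i\in B_i$ for infinitely many $i$. Along a subsequence, $\xi_i$ converges from one side to some $x\in S$. Then $p_i\to p=(x,\gamma(x))$, so $p\in L$. Since $|p_i-b_i|\le|\xi_i-x|/i$, the slopes of the chords from $p$ to $p_i$ converge to the corresponding one-sided derivative of $\gamma$ at $x$. Thus $L$ is not vertical and is a tangent line at $x$, which is a contradiction. Finally, each $B_i$ contains a ball centered at $b_i$ in the original coordinates.
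\end{proof}

\section{Applications of the construction}\label{s4}
We can now prove the main result. The case $k=1$ shows that, in every dimension $n\ge2$, the reduction to straight lines can fail for the Clarke derivative on all level sets at once.

\begin{theorem}\label{t3}
Let $1\le k\le n-2$, or let $k=1$ and $n=2$. Then there is $f\in\DD_k$ with $f(E(f))=\R$. In other words, $f$ is locally Lipschitz, differentiable and pseudoconvex, its gradient never vanishes, it is $C^\infty$ on every $k$-plane, and it takes every real value at a Clarke stationary point.
\end{theorem}
\begin{proof}
If $k\le n-2$, the $x_n$-axis is nowhere dense in an $(n-k)$-plane which contains it, and $q$ maps it onto $\R$. Apply Theorem \ref{t2}.

Let $n=2$. For each integer $l$, the affine map
\[
A_l(x_1,x_2)=(x_1+4l,\ x_2-8lx_1-16l^2+l)
\]
satisfies $q\circ A_l=q+l$. Let $(b_i)$ be the sequence of Lemma \ref{l4}. Its image under $A_l$ is $1$-evasive and lies in the strip $4l\le x_1\le4l+3$. A bounded set meets only finitely many of these disjoint strips. Hence all the points $A_lb_i$, enumerated in any order, form a $1$-evasive sequence. The function $q$ maps its set of cluster points onto $\bigcup_l[l,l+1]=\R$. Apply Lemma \ref{l2}.
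\end{proof}

In the remaining case $k=n-1\ge2$, apply Theorem \ref{t2} with $M$ equal to the $x_n$-axis. It shows that $f(E(f))$ can be any closed nowhere dense subset of $\R$. In particular, its complement can have arbitrarily small measure. We do not know whether $f(E(f))$ can contain an interval in this case.

Our last application does not involve convexity. If $g:\R^2\to\R$ is continuous in each variable separately, then both coordinate projections of its set of discontinuities are of first category \cite{ker43}. So if $g$ is continuous on every straight line, then in each family of parallel lines a residual set of lines contains no discontinuity of $g$. This fails for parallel parabolas.

\begin{theorem}\label{t4}
There is a bounded function $g:\R^2\to\R$ whose restriction to every straight line is $C^\infty$ and whose set of discontinuities meets the parabola $x_2+x_1^2=t$ for every $t\in\R$.
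\end{theorem}
\begin{proof}
Take the $1$-evasive sequence from the proof of Theorem \ref{t3}, and let $E$ be its set of cluster points. Shrink its balls so that they are disjoint from each other and from $E$. For each ball choose a smooth function with values in $[0,1]$ which is supported in the ball and equals $1$ at its center. Let $g$ be the sum of these functions. On each straight line the sum is locally finite, and hence smooth. Since $g=0$ on $E$, the function $g$ is discontinuous at every point of $E$. Finally, $q(E)=\R$.
\end{proof}

\end{document}
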